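# Sharp Bias–Variance Bounds for Cycled Data-Consistent Ensemble Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small ensemble resolves only a few directions of the forecast–observation mismatch, and the QPCA-EnDCF filter of Spence, Butler and Dawson corrects only the leading $\kappa$ of them. Their bias–variance theorem treats one window with $N$ independent members, a spectral gap and a moment condition on the gain. We first reduce its sampling term for the squared bias from $\mathcal O(N^{-1})$ to the optimal $\mathcal O(N^{-2})$. We then remove independence, the gap and the gain condition for detectable linear dynamics with Gaussian forecast perturbations, and bound the bias and variance of the cycled filter uniformly in time. The bound holds once $N\ge r\exp(C(1+u/\kappa))$, where $u$ counts the directions that the dynamics does not uniformly contract and $r$ is an effective dimension. The exponential dependence on $u/\kappa$ is necessary, both in the bias and in the ensemble size. For fully observed systems, the filter is therefore guaranteed to be stable up to dimension of order $\kappa\log(N/\kappa)$, and no further.

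## 1. Introduction

### 1.1. Rank-Restricted Assimilation over Many Windows

An ensemble filter estimates its gain from $N$ model realizations, often with $N$ far below the state dimension $n$ and the observation dimension $d$. Most directions of the empirical covariance are then unreliable. The Quantity-of-Interest Principal Component Analysis Ensemble Data-Consistent Filter (QPCA-EnDCF) [1] responds by correcting only the $\kappa$ leading principal components of the whitened residuals.

The main theorem of [1], Theorem D.1, bounds the squared bias of one analysis by a base term, a truncation term, a surrogate-model term and an $\mathcal O(N^{-1})$ sampling term. It assumes independent members, a gap after the $\kappa$th population eigenvalue, and a square-integrable empirical gain. As noted in [1], cycling violates the independence assumption, and no scaling law between $\kappa$ and $N$ is established there.

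Cycling changes the role of truncation. An error discarded in one window is amplified by the dynamics until the ensemble ranks it among the leading $\kappa$ directions. When more than $\kappa$ directions are unstable, it is not clear that this happens in time, or at all.

### 1.2. Spectral Truncation and Filter Stability

A single QPCA-EnDCF analysis is a principal component regression of the state on the residual. Risk bounds for that estimator [2, 3], expansions of empirical spectral projectors [4], and effective-dimension bounds for ensemble Kalman updates [5] all concern one independent sample.

Time-uniform results are available for Kalman-type ensemble filters. Majda and Tong [6] use inflation and a spectral projection whose rank covers the unstable directions. Del Moral, Nasri and Rémillard [7] treat ensembles larger than the state dimension. Cheng, Sanz-Alonso and Waniorek [8] treat square-root filters under perfect-model dynamics, with ensemble size governed by an effective rank and the unstable dimension. None of these results allows a correction of rank below the number of unstable directions.

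There is evidence that such a correction can suffice. Law, Sanz-Alonso, Shukla and Stuart [9] found numerically that Lorenz–96 can be tracked with fewer adaptive observations than positive Lyapunov exponents. Jawaid and Smith [10] construct sensor schedules that keep the exact Kalman covariance bounded. In QPCA-EnDCF, however, the directions are selected by the same finite ensemble that the correction then modifies.

### 1.3. Main Contributions

Theorem 3.1 identifies the single-window bias vector up to $\mathcal O(N^{-1})$, for nonlinear models and non-Gaussian forecasts. The only hypothesis added to those of [1] is a fourth moment of the endpoint state. The theorem also supplies a term missing from the variance bound in [1].

Theorem 4.1, the main result, bounds the bias and variance of the cycled filter uniformly in time, in the tangent-linear setting with Gaussian perturbations. It needs no spectral gap, no gain condition and no independence of the cycled members, and it allows $\kappa=1$. Theorems 5.1 and 5.2 show that its dependence on $u/\kappa$ is sharp up to the constant in the exponent. Corollary 5.3 gives the resulting scaling law between rank and ensemble size.

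Several ideas are borrowed. The single-window proof uses the second-order resolvent expansion as in [4]. The use of a regularized ensemble covariance as a Lyapunov matrix follows [6]. Our spread estimate is a matrix analogue of potential arguments for greedy emptying in cup games (see [11] for these games). The counterexample exploits the loss of spread caused by sampling error, which is familiar from [12].

### 1.4. Outline

Section 2 defines the filter. Sections 3–5 state the single-window, time-uniform and sharpness results, and Section 6 concludes. The appendices contain the longer proofs.

## 2. Filtering Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $s_1\ge s_2\ge\cdots$ for singular values. The pseudoinverse of the rank-$\kappa$ truncated singular value decomposition of $B$ is $B_\kappa^\dagger$. As in [1], a dagger on a state denotes the truth. Throughout, $m:=N-1$ and $1\le\kappa\le\min(d,m)$.

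### 2.1. The QPCA-EnDCF Analysis

Let $x^j$ be the endpoint forecast of member $j$. Let $e^j$ be its predicted observation minus the data, multiplied by $R^{-1/2}$, where $R$ is the stacked observation-error covariance. Let $\widehat\Sigma$ be the sample covariance of the $e^j$, with eigenvalues $\hat\lambda_i$ and leading rank-$\kappa$ projector $\widehat\Pi_\kappa$. Let $\widehat{\mathbf C}$ be the sample cross-covariance of the $x^j$ and $e^j$. With state and predicted-observation anomaly matrices $A_x$ and $A_z$, the analysis of [1] is

$$x^{*,j}=x^j-\widehat Ue^j,\qquad \widehat U:=K_{\rm DC}R^{1/2}\widehat\Pi_\kappa,\qquad K_{\rm DC}=A_xA_z^\dagger .$$

Suppose $\hat\lambda_\kappa>0$. For $v$ in the range of $\widehat\Pi_\kappa$, the equations $A_zc=R^{1/2}v$ and $R^{-1/2}A_zc=v$ are solvable and have the same minimum-norm solution. Hence

$$\widehat U=\widehat{\mathbf C}\,\widehat\Sigma_\kappa^\dagger .\tag{1}$$

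With the truth and the data held fixed, the bias and variance of the analysis mean are

$$\mathrm{Bias}=|\mathbb E\bar x^*-x^\dagger|,\qquad \mathrm{Var}=\mathbb E|\bar x^*-\mathbb E\bar x^*|^2 .$$

### 2.2. Cycled Model and Error Recursion

In window $w\ge1$, deterministic matrices $M_w$ and $H_w$ map the window-initial state to the endpoint and to the whitened stacked observations. The truth and the whitened data satisfy

$$x_w^\dagger=M_w(x_{w-1}^\dagger+\zeta_w),\qquad z_w=H_w(x_{w-1}^\dagger+\zeta_w)+\eta_w ,$$

with arbitrary model errors $\zeta_w$ and observation errors $\eta_w$. Member $j$ starts window $w$ from

$$x_{w-1}^{*,j}+\sigma\xi_w^j,\qquad \xi_w^j\sim\mathcal N(0,P_w)\ \text{independently},\qquad\sigma>0 .$$

The perturbations represent model noise or additive inflation. We set $x_0^{*,j}=x_0^\dagger$, so that $\zeta_1$ is the initial error. The first window is then the Gaussian tangent-linear setting of [1].

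Let $O\in\mathbb R^{N\times m}$ have orthonormal columns orthogonal to $\mathbf 1$. Let $A_w$ be the window-initial ensemble matrix multiplied by $O/(\sigma\sqrt m)$, and let $V_wS_wW_w^\top$ be the rank-$\kappa$ truncation of $H_wA_w$. Then $S_w$ is almost surely invertible if $H_wP_wH_w^\top$ has rank at least $\kappa$. Define

$$G_w:=A_wW_wS_w^{-1}V_w^\top,\qquad T_w:=M_w(I-G_wH_w),\qquad A_w^\circ:=A_w(I-W_wW_w^\top).$$

By (1), $\widehat U=M_wG_w$. Since $T_wA_w=M_wA_w^\circ$, the anomalies obey

$$A_1=\Xi_1,\qquad A_{w+1}=M_wA_w^\circ+\Xi_{w+1},\tag{2}$$

where the columns of $\Xi_w$ are independent $\mathcal N(0,P_w/m)$ vectors.

Put $\Phi_{w,k}:=T_w\cdots T_k$, $\Phi_{w,w+1}:=I$ and $\Psi_{w,k}:=\Phi_{w,k+1}M_kG_k$. The error $\tilde x_w:=\bar x_w^*-x_w^\dagger$ is

$$\tilde x_w=\sum_{k=1}^w\bigl[\Phi_{w,k}(\sigma\bar\xi_k-\zeta_k)+\Psi_{w,k}\eta_k\bigr].\tag{3}$$

The Gaussian sample means $\bar\xi_k$ are independent of all the $\Xi_l$, and hence of all $\Phi$ and $\Psi$.

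### 2.3. Rank Loss without Perturbations

The perturbations cannot be omitted. Without them, every window with $H_wA_w\ne0$ lowers the rank of $A_w$, with or without multiplicative inflation. For $M_w=2I$ and $H_w=I$, the gain then vanishes for all $w\ge N$, and any later model error grows exponentially.

## 3. Single-Window Bias and Variance

Let the pairs $(x^j,e^j)$ be i.i.d. with finite fourth moments, mean $(\mu_x,\mu)$ and cross-covariance $\mathbf C$. No linearity is assumed, so the residuals may come from a surrogate map. Let $\Sigma=\operatorname{Cov}(e^1)$ have eigenvalues $\lambda_i$ (with $\lambda_{d+1}=0$), gap $\delta=\lambda_\kappa-\lambda_{\kappa+1}>0$ and leading projector $\Pi_\kappa$.

With the population gain $K:=\mathbf C\Sigma^\dagger$, the base and truncation biases sum to

$$b_\kappa:=(\mu_x-x^\dagger-K\mu)+K(I-\Pi_\kappa)\mu .$$

Define the sampling errors

$$\epsilon_\Sigma:=\frac{(\mathbb E\|\widehat\Sigma-\Sigma\|^2)^{1/2}}{\delta},\qquad \epsilon_C:=(\mathbb E\|\widehat{\mathbf C}-\mathbf C\|^2)^{1/2}+\|\mathbf C\|\epsilon_\Sigma,\qquad\epsilon_\mu:=(\mathbb E|\bar e-\mu|^4)^{1/4}.$$

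Each is $\mathcal O(N^{-1/2})$, with a constant depending only on $\delta$, $\mathbb E|x^1-\mu_x|^4$ and $\mathbb E|e^1-\mu|^4$. For the first two, this follows from the variance bound for U-statistics in the Frobenius norm. For the third, $\epsilon_\mu^4\le3N^{-2}\mathbb E|e^1-\mu|^4$. Finally, set

$$g_q:=(\mathbb E\|\widehat U\|^q)^{1/q},\qquad v:=\tfrac14\mathbb E|(\Sigma_\kappa^\dagger)^{1/2}(e^1-e^2)|^4,\qquad\pi_N:=\kappa\exp\bigl(-\lfloor N/2\rfloor/(8v)\bigr).$$

**Theorem 3.1 (Second-order bias bound).** *If $g_2<\infty$, then for an absolute constant $c$,*

$$|\mathbb E\bar x^*-x^\dagger-b_\kappa|\le\frac{c\,\epsilon_C}{\lambda_\kappa}\bigl(\epsilon_\mu+|\mu|\epsilon_\Sigma\bigr)+g_2(|\mu|+\epsilon_\mu)\pi_N^{1/4},\tag{4}$$

$$\mathrm{Var}^{1/2}\le\Bigl(\frac{\mathbb E|x^1-\mu_x|^2}{N}\Bigr)^{1/2}+g_4\epsilon_\mu+|\mu|\Bigl(\frac{c\,\epsilon_C}{\lambda_\kappa}+g_4\pi_N^{1/4}\Bigr).\tag{5}$$

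The gain condition of [1] implies $g_2<\infty$, and in (4) this moment multiplies only an exponentially small term. If $g_2$ grows subexponentially in $N$, the sampling part of the bias has square $\mathcal O(N^{-2})$.

**Remark 3.2 (Optimality).** Take $n=d=\kappa=1$, $e^j\sim\mathcal N(0,1)$ and $x^j=(e^j)^2$. Then

$$\widehat U=2\bar e+\frac{\sum_j(e^j-\bar e)^3}{\sum_j(e^j-\bar e)^2}.$$

The quotient is independent of $\bar e$, so the left side of (4) equals $2/N$.

**Remark 3.3 (The mean residual in the variance).** The right side of the variance bound in [1, Theorem D.2] does not depend on the data, and so cannot hold in general. Take $x^j\sim\mathcal N(0,\operatorname{diag}(2,1))$, $e^j=x^j-z$, $R=I$, $\kappa=1$ and $N\ge3$. Then $K_{\rm DC}=I$ and $\mathbb E[\bar x^*\mid\widehat\Pi_1]=\widehat\Pi_1z$, whose variance is unbounded in $z$. The term containing $|\mu|$ in (5) accounts for this.

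## 4. Time-Uniform Bias and Variance under Cycling

**Assumption 1 (Detectability and effective dimension).** There are $\beta\ge1$, $\rho\in(0,1)$, $r\ge1$ and an integer $u\ge0$ such that, for every $w$:

1. $\|H_w\|\le\beta$, and $\|M_w-L_wH_w\|\le\rho$ for some matrix $L_w$ with $\|L_w\|\le\beta$;
2. at most $u$ singular values of $M_w$ exceed $\rho$;
3. $\|P_w\|\le\beta^2$ and $\operatorname{tr}P_w\le r$;
4. $M_wM_w^\top\preceq P_{w+1}$ and $s_\kappa(H_wP_wH_w^\top)\ge\beta^{-2}$.

Condition 1 is detectability over a window; the filter does not use $L_w$. Condition 4 asks that the perturbations cover the directions transmitted by the dynamics and excite at least $\kappa$ observed directions. For strongly dissipative dynamics, $\|M_w\|_F^2$ is small compared with $n$, and $r$ can be too.

**Theorem 4.1 (Cycled bias–variance bound).** *Under Assumption 1, there is $C=C(\beta,\rho)$ with the following property. Let*

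$$\Gamma:=\exp\bigl(C(1+u/\kappa)\bigr),\qquad N\ge\Gamma r .$$

*(i) For every $\sigma>0$, every fixed truth and data sequence, and every $w\ge1$,*

$$\mathrm{Bias}_w^2+\mathrm{Var}_w\le\Gamma\sum_{k=1}^we^{-(w-k)/\Gamma}\bigl(|\zeta_k|^2+|\eta_k|^2\bigr)+\frac{\Gamma\sigma^2r}{N}.\tag{6}$$

*(ii) Suppose instead that $\zeta_k\sim\mathcal N(0,\sigma^2P_k)$ and $\eta_k\sim\mathcal N(0,I_d)$, independently of one another and of the perturbations. Let $\widehat P_w^*$ be the analysis sample covariance and $\Theta_w:=\sum_{k\le w}\mathbb E\Psi_{w,k}\Psi_{w,k}^\top$. Then, for every $w$,*

$$\mathbb E|\tilde x_w|^2\le\Gamma(\sigma^2r+\kappa),\qquad\bigl\|\mathbb E\tilde x_w\tilde x_w^\top-\mathbb E\widehat P_w^*-\Theta_w\bigr\|\le\Gamma\sigma^2\sqrt{r/N}.\tag{7}$$

Neither $n$ nor $d$ enters the constants. The second estimate in (7) describes calibration. Up to sampling error, the error covariance exceeds the expected spread by exactly $\Theta_w$, the propagated observation noise.

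**Corollary 4.2 (Rank one suffices).** *Let $M_w=M$, $H_w=H$ and $P_w=P\succ0$. Suppose that $(M,H)$ is detectable and $1\le\kappa\le\operatorname{rank}H$. For all sufficiently large $N$, bounded errors $\zeta_k,\eta_k$ give a bias and a variance bounded uniformly in $w$.*

*Proof.* Choose $L$ so that $M-LH$ has spectral radius below one, and choose state coordinates in which its norm is below one. The filter commutes with this change of coordinates. Multiply $P$ by a large scalar and adjust $\sigma$ accordingly. Assumption 1 then holds with $u=n$ and suitable $\beta,\rho,r$. ∎

## 5. Sharpness and the Rank–Ensemble-Size Scaling Law

The factor $\Gamma$ appears both in the error bound and in the required ensemble size. It must be exponential in $u/\kappa$ in both places.

**Theorem 5.1 (Exponential truncation bias).** *Let $u\ge4\kappa$, $M_k=2I_u$, $H_k=I_u$ and $P_k=4I_u$, so that Assumption 1 holds with $\beta=2$ and $\rho=1/2$. Let $w=\lfloor u/(4\kappa)\rfloor$. For every $N>\kappa$, some unit vector $\zeta_1$, with all other errors zero, gives $\mathrm{Bias}_w\ge2^{w-1}$.*

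*Proof.* Here $T_k=2(I-V_kV_k^\top)$. The matrix $I-2^{-w}\Phi_{w,1}$ has rank at most $w\kappa$ and norm at most $2$. Therefore $\operatorname{tr}\Phi_{w,1}\ge2^w(u-2w\kappa)\ge2^{w-1}u$. Some diagonal entry of $\mathbb E\Phi_{w,1}$ is then at least $2^{w-1}$, and (3) gives the claim. ∎

**Theorem 5.2 (Divergence with exponentially large ensembles).** *There is an absolute constant $c_0$ with the following property. For every $\kappa\ge1$ and $N\ge c_0\kappa$, there is a time-invariant system with*

$$H=I_n,\qquad P=100I_n,\qquad\|M\|\le10,\qquad\kappa\le n\le3\kappa\log(N/\kappa),$$

*on which $\mathrm{Bias}_w^2+\mathrm{Var}_w$ grows exponentially in $w$, for some unit vector $\zeta_1$ and all other errors zero.*

This system satisfies Assumption 1 with $\beta=10$, $\rho=1/2$, $u=n$ and $r=100n$. The filter diverges on it although $N\ge\kappa e^{u/(3\kappa)}$.

**Corollary 5.3 (Scaling law).** *There is an absolute constant $c>0$ with the following property. Let $N\ge c_0\kappa$, and consider systems with $H_w=I_n$, $P_w=100I_n$ and $\|M_w\|\le10$. If*

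$$\kappa\le n\le c\,\kappa\log(N/\kappa),$$

*then bounded errors give uniformly bounded bias and variance on every such system. This fails for some $n\le3\kappa\log(N/\kappa)$.*

*Proof.* With $u=n\ge\kappa$ and $r=100n$, we have $\Gamma r\le\kappa e^{n/(c\kappa)}$ for a small absolute $c$. Apply Theorems 4.1 and 5.2. ∎

## 6. Conclusions

In one window, sampling moves the bias of QPCA-EnDCF by $\mathcal O(N^{-1})$. Under cycling, truncation is compatible with time-uniform error bounds at every rank, at a worst-case cost exponential in $u/\kappa$. The number of directions that the filter is guaranteed to control is nearly linear in the rank but only logarithmic in the ensemble size.

The cycled results require linear window maps and Gaussian perturbations, and the constant in the exponent has not been optimized. They do not cover the nonlinear, unperturbed experiments of [1].

## Appendix A. Single-Window Estimates

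**Lemma A.1 (Lower tail of the cutoff eigenvalue).** *The event $\mathcal G:=\{\hat\lambda_\kappa\ge\lambda_\kappa/4\}$ satisfies $\mathbb P(\mathcal G^c)\le\pi_N$.*

*Proof.* Let $l=\lfloor N/2\rfloor$ and $d_j=(e^{2j-1}-e^{2j})/\sqrt2$ for $j\le l$. These are orthonormal contrasts of the sample, so $m\widehat\Sigma\succeq\sum_jd_jd_j^\top$. Let $y_j\in\mathbb R^\kappa$ hold the leading $\kappa$ eigen-coordinates of $d_j$, scaled to unit variance. Then $\mathbb Ey_jy_j^\top=I$ and $\mathbb E|y_j|^4=v$, so

$$\mathbb E\exp(-sy_jy_j^\top)\preceq(1-s+s^2v/2)I\qquad(s>0).$$

For independent symmetric matrices $X_j$, [13, Theorem 3.6] states that

$$\mathbb P\Bigl(\lambda_{\max}\bigl(\textstyle\sum_jX_j\bigr)\ge t\Bigr)\le e^{-st}\operatorname{tr}\exp\bigl(\textstyle\sum_j\log\mathbb Ee^{sX_j}\bigr).$$

Take $X_j=-y_jy_j^\top$, $t=-l/2$ and $s=1/(2v)$. With probability at least $1-\pi_N$, we obtain $\sum_jy_jy_j^\top\succeq(l/2)I$. In that case $\hat\lambda_\kappa\ge\lambda_\kappa l/(2m)\ge\lambda_\kappa/4$. ∎

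**Lemma A.2 (Expansion of the truncated inverse).** *Let $F=\Sigma_\kappa^\dagger$, $\widehat F=1_{\mathcal G}\widehat\Sigma_\kappa^\dagger$ and $\Delta=\widehat\Sigma-\Sigma$. There is a deterministic linear map $\mathcal L$ such that*

$$\|\widehat F-F\|\le\frac{c\|\Delta\|}{\lambda_\kappa\delta},\qquad\|\widehat F-F-\mathcal L\Delta\|\le\frac{c\|\Delta\|^2}{\lambda_\kappa\delta^2}.$$

*Proof.* If $\|\Delta\|\le\delta/4$, then $\mathcal G$ holds and

$$\widehat F=\frac1{2\pi i}\int s^{-1}(\Sigma+\Delta-s)^{-1}\,ds,$$

where the integral runs upward along $\operatorname{Re}s=(\lambda_\kappa+\lambda_{\kappa+1})/2$. On this line, $|s|\ge\lambda_\kappa/2$ and $\|(\Sigma-s)^{-1}\|\le(\delta^2/4+(\operatorname{Im}s)^2)^{-1/2}$.

Expand the resolvent in powers of $\Delta$. The term of order zero integrates to $F$. The term of order $k\ge1$ integrates to a matrix of norm at most $\lambda_\kappa^{-1}(2\|\Delta\|/\delta)^k$. Define $\mathcal L\Delta$ as the term of order one; summing the series gives both bounds.

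If $\|\Delta\|>\delta/4$, both bounds follow from $\|F\|,\|\widehat F\|\le4/\lambda_\kappa$ and $\|\mathcal L\Delta\|\le2\|\Delta\|/(\lambda_\kappa\delta)$. ∎

*Proof of Theorem 3.1.* By (1), $\widehat U=\widehat{\mathbf C}\widehat F+1_{\mathcal G^c}\widehat U$. Put

$$D:=\widehat{\mathbf C}\widehat F-\mathbf CF=(\widehat{\mathbf C}-\mathbf C)\widehat F+\mathbf C(\widehat F-F).$$

Lemma A.2 gives $(\mathbb E\|D\|^2)^{1/2}\le c\epsilon_C/\lambda_\kappa$. Moreover,

$$\begin{aligned}\widehat{\mathbf C}\widehat F\bar e-\mathbf CF\mu={}&\bigl[(\widehat{\mathbf C}-\mathbf C)F\mu+\mathbf C(\mathcal L\Delta)\mu+\mathbf CF(\bar e-\mu)\bigr]\\&+\mathbf C(\widehat F-F-\mathcal L\Delta)\mu+(\widehat{\mathbf C}-\mathbf C)(\widehat F-F)\mu+D(\bar e-\mu).\end{aligned}$$

The bracket has mean zero. By Lemma A.2 and Cauchy–Schwarz, the second line has expected norm at most the first term of (4). By Hölder's inequality and Lemma A.1, $\mathbb E|1_{\mathcal G^c}\widehat U\bar e|$ is at most the second term. Since $b_\kappa=\mu_x-x^\dagger-\mathbf CF\mu$, this proves (4).

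For (5), take $L^2$ norms in

$$\bar x^*-(\mu_x-\mathbf CF\mu)=(\bar x-\mu_x)-\widehat U(\bar e-\mu)-D\mu-1_{\mathcal G^c}\widehat U\mu .\qquad∎$$

## Appendix B. Stability of the Cycled Filter

The argument has three stages: a deterministic bound on the spread, concentration within one window, and decay of the products $\Phi_{w,k}$. Constants $C$ depend only on $(\beta,\rho)$ and may increase from line to line, including the constant inside $\Gamma$. Replacing $u$ by $\max(u,\kappa)$, we assume $u\ge\kappa$. Assumption 1 implies

$$\|M_w\|\le\beta,\qquad\|M_w\|_F^2\le r,\qquad\kappa\le\beta^4r .$$

### B.1. Pathwise Control of the Spread

For $0<p\le1$, let $f(s):=(s^p-1)_+$ and $\mathcal F(A):=\sum_if(s_i(A))$. We use two standard facts [14, Section 3.3]:

- Horn's inequality states that $\prod_{i\le k}s_i(XY)\le\prod_{i\le k}s_i(X)s_i(Y)$.
- If nonincreasing nonnegative sequences satisfy $\prod_{i\le k}a_i\le\prod_{i\le k}b_i$ for every $k$, then $\sum_if(a_i)\le\sum_if(b_i)$. This holds because $x\mapsto f(e^x)$ is convex and nondecreasing.

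**Lemma B.1 (Effect of one analysis).** *Let $\|H\|\le\beta$, let $VSW^\top$ be the rank-$\kappa$ truncation of $HA$, and let $A^\circ=A(I-WW^\top)$. If $s_\kappa(HA)\ge\beta t>0$, then*

$$\mathcal F(A^\circ)+\kappa f(t)\le\mathcal F(A).$$

*Proof.* Order the singular values of $A^\circ$ together with $\kappa$ copies of $t$. A nonzero product of the $k$ largest has the form $s_1(A^\circ)\cdots s_i(A^\circ)\,t^j$, with $i+j=k$ and $j\le\kappa$.

Let $U$ and $Y$ hold the $i$ leading left and right singular vectors of $A^\circ$. Let $V'$ and $W'$ hold the first $j$ columns of $V$ and $W$. Then $W^\top Y=0$ and $AY=A^\circ Y$. Also $V^\top HU=0$, because $V^\top HA^\circ=0$. Thus $[U,\beta^{-1}H^\top V']$ and $[Y,W']$ have norm at most one, and

$$[U,\ \beta^{-1}H^\top V']^\top A\,[Y,\ W']$$

is upper triangular with diagonal $s_1(A^\circ),\dots,s_i(A^\circ),\,s_1(HA)/\beta,\dots,s_j(HA)/\beta$. Its determinant is at least the product above. By Horn's inequality, it is at most $s_1(A)\cdots s_k(A)$. The second standard fact completes the proof. ∎

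**Lemma B.2 (Spread bound).** *Let $\theta:=\rho^{1/4}$. For arbitrary matrices $\Xi_k$, the solution of (2) satisfies*

$$\|A_w\|\le\Gamma\max_{k\le w}\theta^{w-k}\|\Xi_k\| .$$

*Proof.* Fix $w$ and assume that the maximum is nonzero. Multiply $A_k$ and $\Xi_k$ by $\theta^{-k}$ and by a common constant, chosen so that $\max_{k\le w}\|\Xi_k\|=1-\theta$. The $W_k$ are unchanged, and it suffices to prove $\|A_w\|\le\Gamma$.

With $M'_k:=\theta^{-2}M_k$, the recursion becomes $A_{k+1}=\theta M_k'A_k^\circ+\Xi_{k+1}$. For $k<w$, it follows that $s_i(A_{k+1})\le\max\{s_i(M_k'A_k^\circ),1\}$, and hence $f(s_i(A_{k+1}))\le f(s_i(M_k'A_k^\circ))$.

Set $B=\beta/\theta^2$, $q=\theta^p$ and $D=B^p-q$. Then

$$f(\theta s)\le qf(s),\qquad f(Bs)\le qf(s)+Ds^p .$$

All singular values of $M_k'$ are at most $B$, and all but $u$ are at most $\theta$. Writing $a=\|A_k\|$, the two standard facts give

$$\mathcal F(A_{k+1})\le q\mathcal F(A_k^\circ)+uDa^p,\qquad f(\|A_{k+1}\|)\le qf(a)+Da^p .\tag{8}$$

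Let $\gamma=(\theta^3-\theta^4)/\beta^2$ and $J=2D/(1-q)$. Since $p(1-\theta)\le1-q\le D\le Cp$, we have $2\le J\le C$ for all $p\in(0,1]$. We can therefore take $p=c\kappa/u$, with $c=c(\beta,\rho)\in(0,1]$ so small that

$$u(1+J)D\le\kappa\theta\gamma\le\kappa q\gamma^p .\tag{9}$$

Consider the potential $\mathcal V_k:=\mathcal F(A_k)+Juf(\|A_k\|)$.

*Case 1: $s_\kappa(H_kA_k)\le\beta\gamma a$.* Detectability gives $\|M_kA_k^\circ\|\le\rho a+\beta\|H_kA_k^\circ\|\le\theta^3a$. Hence $f(\|A_{k+1}\|)\le qf(a)$. Using (8) and $\mathcal F(A_k^\circ)\le\mathcal F(A_k)$,

$$\mathcal V_{k+1}\le q\mathcal V_k+uD(f(a)+1)\le\tfrac{1+q}2\mathcal V_k+\kappa .$$

*Case 2: $s_\kappa(H_kA_k)>\beta\gamma a$.* Lemma B.1, (8) and (9) give

$$\mathcal V_{k+1}\le q\mathcal V_k-q\kappa(\gamma^pa^p-1)+u(1+J)Da^p\le q\mathcal V_k+\kappa .$$

Since $\mathcal V_1=0$, we conclude that $\mathcal V_w\le2\kappa/(1-q)\le Cu$. Thus $f(\|A_w\|)\le C$, and $\|A_w\|\le(1+C)^{1/p}\le\Gamma$. ∎

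### B.2. Conditional Concentration

Let $Z$ denote a standard Gaussian matrix. For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.

- **(G1)** [15, Corollary 2] If $Z$ has $m$ columns and $P\succeq0$, then, for an absolute $c$,
$$\|m^{-1}P^{1/2}ZZ^\top P^{1/2}-P\|\le c\Bigl(\sqrt{\tfrac{\|P\|\operatorname{tr}P}{m}}+\tfrac{\operatorname{tr}P}m+\|P\|\sqrt{\tfrac tm}+\|P\|\tfrac tm\Bigr).$$
- **(G2)** [16, Propositions 10.1 and 10.3] For fixed $X$ and $Y$,
$$\|XZY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|+\sqrt{2t}\,\|X\|\|Y\| .$$
- **(G3)** [16, Proposition 10.4] If $Z$ is $\kappa\times(\kappa+l)$ with $l\ge4$, then
$$s_\kappa(Z)\ge\frac{l+1}{e\sqrt{\kappa+l}}\,e^{-t/(l+1)} .$$

Let $\nu:=\sqrt{r/m}$, $B_0:=0$ and $B_k:=M_kA_k^\circ/\|A_k\|$. We measure the sampling error in window $k$ by

$$\omega_k:=\|\Xi_k\Xi_k^\top-P_k\|+2\|B_{k-1}\Xi_k^\top\|+\log_+\frac1{6\beta\,s_\kappa(H_kA_k)} .$$

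Its discounted sum is $\Omega_k:=\sum_{j=1}^k\theta^{k-j}\omega_j$, with $\Omega_0=0$.

**Lemma B.3 (Exponential moments).** *Let $m\ge\max(r,4\kappa+8)$ and $0\le s\le1/(C\nu)$. Then, for $k\le l$,*

$$\mathbb E[e^{s\omega_k}\mid\Xi_1,\dots,\Xi_{k-1}]\le e^{C\nu s},\qquad\mathbb E\exp\Bigl(s\sum_{j=k}^l\Omega_j\Bigr)\le e^{C\nu s(l+1-k)} .$$

*Proof.* Condition on the past. We have $\|B_{k-1}\|\le\beta$ and $\|B_{k-1}\|_F\le\sqrt r$. Hence (G1) and (G2) bound the first two terms of $\omega_k$ by $C\nu t$.

For the third term, let $U$ hold $\kappa$ leading eigenvectors of $H_kP_kH_k^\top$. Let $O'$ hold $m-\kappa$ orthonormal vectors in the kernel of $U^\top H_kB_{k-1}$. Then

$$U^\top H_kA_kO'=U^\top H_k\Xi_kO'=m^{-1/2}(U^\top H_kP_kH_k^\top U)^{1/2}Z,$$

with $Z$ standard Gaussian of size $\kappa\times(m-\kappa)$. Since $m-2\kappa\ge m/2$, (G3) gives $s_\kappa(H_kA_k)\ge e^{-2t/m}/(6\beta)$.

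Therefore $\omega_k>C\nu t$ has conditional probability at most $3e^{-t}$ for $t\ge1$. Integrating this tail bounds the conditional mean of $\exp(\omega_k/(2C\nu))$ by an absolute constant. Jensen's inequality then gives the first claim.

For the second claim, write $\sum_{j=k}^l\Omega_j=\sum_ic_i\omega_i$. The deterministic coefficients satisfy $0\le c_i\le(1-\theta)^{-1}$ and $\sum_ic_i\le(l+1-k)/(1-\theta)$. Apply the first claim successively. ∎

### B.3. Decay of Errors

With $A_0=0$, define

$$\mathcal E_{k+1}:=A_{k+1}A_{k+1}^\top-T_kA_kA_k^\top T_k^\top-P_{k+1}.\tag{10}$$

**Lemma B.4 (Exponential stability).** *If $N\ge\Gamma r$, then for $1\le k\le w+1$,*

$$\mathbb E\|\Phi_{w,k}\|^4\le\Gamma e^{-(w-k)/\Gamma},\qquad\mathbb E\|G_k\|^4\le\Gamma,\qquad\mathbb E\|\mathcal E_k\|^2\le\Gamma\nu^2 .$$

*Proof.* Since $\|\Xi_k\|\le\beta(1+\omega_k)$, Lemma B.2 gives $\|A_k\|\le\alpha(1+\Omega_k)$ for a fixed number $\alpha=\exp(C(1+u/\kappa))$. The definition of $\omega_k$ then gives

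$$\|G_k\|\le6\beta\alpha e^{2\Omega_k},\qquad\|I-G_kH_k\|\le7\beta^2\alpha e^{2\Omega_k},\qquad\|\mathcal E_{k+1}\|\le\alpha e^{\Omega_k}\omega_{k+1}.\tag{11}$$

The last two claims of the lemma follow from (11) and Lemma B.3.

For the first claim, fix a realization and a unit vector $y_{w+1}$, and put $y_j=T_j^\top y_{j+1}$. Define

$$a_j=|M_j^\top y_{j+1}|,\qquad v_j=|A_j^\top y_j|,\qquad\tau=(98\beta^4\alpha^2)^{-1},\qquad\mathcal H_j=v_j^2+\tau|y_j|^2 .$$

By (11), $\tau|y_j|^2\le\frac12e^{4\Omega_j}a_j^2$. Since $T_jA_j=M_jA_j^\circ$, we also have $v_j\le\alpha(1+\Omega_j)a_j$. Using $(1+\Omega_j)^{-2}\ge1-2\Omega_j$,

$$\mathcal H_j\le e^{4\Omega_j}\Bigl(1-\frac1{4\alpha^2(1+\Omega_j)^2}\Bigr)(v_j^2+a_j^2)\le\exp\Bigl(5\Omega_j-\frac1{4\alpha^2}\Bigr)(v_j^2+a_j^2).$$

Next, (10), (11) and $M_jM_j^\top\preceq P_{j+1}$ give

$$v_j^2+a_j^2\le v_{j+1}^2+\|\mathcal E_{j+1}\|\,|y_{j+1}|^2\le\exp\Bigl(\Omega_j+\frac\alpha\tau\omega_{j+1}\Bigr)\mathcal H_{j+1}.$$

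Iterate these inequalities from $j=k$ to $j=w$, and use $y_k=\Phi_{w,k}^\top y_{w+1}$ and $\mathcal H_{w+1}\le2\alpha^2e^{2\Omega_{w+1}}$. Taking the supremum over $y_{w+1}$ yields

$$\|\Phi_{w,k}\|^2\le\frac{2\alpha^2}\tau\exp\Bigl(-\frac{w+1-k}{4\alpha^2}+\frac{2\alpha}\tau\sum_{j=k}^{w+1}\Omega_j\Bigr).$$

Square this bound and apply Lemma B.3 with $s=4\alpha/\tau$. We have $C\nu s\le1/(4\alpha^2)$ once $m\ge C\alpha^{10}r$, which $N\ge\Gamma r$ ensures. Hence

$$\mathbb E\|\Phi_{w,k}\|^4\le(2\alpha^2/\tau)^2\,e^{-(w-k)/(4\alpha^2)} .\qquad∎$$

*Proof of Theorem 4.1.* Lemma B.4 and Cauchy–Schwarz give

$$\mathbb E\|\Phi_{w,k}\|^2+\mathbb E\|\Psi_{w,k}\|^2\le\Gamma e^{-(w-k)/\Gamma}.$$

The mean $\bar\xi_k$ is independent of $\Phi_{w,k}$ and satisfies $\mathbb E|\bar\xi_k|^2\le r/N$. Minkowski's inequality in (3) therefore gives

$$(\mathbb E|\tilde x_w|^2)^{1/2}\le\Gamma\sum_{k\le w}e^{-(w-k)/\Gamma}\bigl(|\zeta_k|+|\eta_k|+\sigma\sqrt{r/N}\bigr).$$

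Squaring and applying Cauchy–Schwarz to the sum proves (6).

In the setting of (ii), (3) and (10) give, respectively,

$$\mathbb E\tilde x_w\tilde x_w^\top=\sigma^2\Bigl(1+\frac1N\Bigr)\sum_{k\le w}\mathbb E\,\Phi_{w,k}P_k\Phi_{w,k}^\top+\Theta_w,$$

$$\widehat P_w^*=\sigma^2T_wA_wA_w^\top T_w^\top=\sigma^2\sum_{k\le w}\Phi_{w,k}(P_k+\mathcal E_k)\Phi_{w,k}^\top .$$

The first bound in (7) follows by taking the trace of the first identity, since $\operatorname{tr}P_k\le r$ and $\operatorname{rank}\Psi_{w,k}\le\kappa$. For the second bound, subtract the expectation of the second identity. Then use $\|P_k\|\le\beta^2$, Lemma B.4 and

$$\mathbb E\bigl[\|\Phi_{w,k}\|^2\|\mathcal E_k\|\bigr]\le\bigl(\mathbb E\|\Phi_{w,k}\|^4\;\mathbb E\|\mathcal E_k\|^2\bigr)^{1/2}.\qquad∎$$

## Appendix C. A Divergent Fully Observed System

We construct a chain of blocks whose last block has very large variance and occupies the retained subspace. One further coordinate is weakly unstable. Sampling error keeps the spread of that coordinate small, so the filter barely corrects it and its error grows.

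### C.1. Construction

Let $\varepsilon=\sqrt{\kappa/m}$. Every inequality below holds for $\varepsilon$ smaller than an absolute constant, which $N\ge c_0\kappa$ ensures. Set

$$h=1+\lceil9\log_{10}(1/\varepsilon)\rceil,\qquad\Lambda=10^{h-1}\ge\varepsilon^{-9},\qquad b=1+\varepsilon^4 .$$

The state consists of blocks $x_1,\dots,x_h\in\mathbb R^\kappa$ and a scalar $x_0$. Thus $n=h\kappa+1\le3\kappa\log(N/\kappa)$. Define

$$(Mx)_1=0,\qquad(Mx)_{i+1}=10x_i\quad(1\le i<h),\qquad(Mx)_0=bx_0 .$$

Rescaling all anomalies leaves the gains unchanged, so we compute with $P=I$.

We suppress the window index and mark the next window by a superscript $+$. Write block $i$ of $A$ as $10^{i-1}Y_i$, with $Y_i\in\mathbb R^{\kappa\times m}$, and write the remaining row as $y^\top$. With $Y_0:=0$ and $y^\circ:=(I-WW^\top)y$, recursion (2) reads

$$Y_{i+1}^+=Y_i(I-WW^\top)+10^{-i}Z_{i+1}\quad(0\le i<h),\qquad y^+=by^\circ+\chi .$$

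The entries of the $Z_i$ and of $\chi$ are independent $\mathcal N(0,1/m)$ variables.

Let $\delta_i=\sum_{l=0}^{i-1}100^{-l}$. Call $A$ *regular* if

$$\|Y_iY_j^\top-1_{\{i=j\}}\delta_iI\|\le\min(i,j)\sqrt\varepsilon\qquad(1\le i,j\le h).$$

Call $A$ *admissible* if it is regular and $|y|\le\varepsilon^{-6}$. With $\gamma_j=100^{j-h}$, we have $\sum_{j<h}\gamma_j\le1/99$ and

$$\Lambda^{-2}A^\top A=\sum_{j=1}^h\gamma_jY_j^\top Y_j+\Lambda^{-2}yy^\top .\tag{12}$$

For regular $A$, we have $\|Y_i\|^2\le2$ and $s_\kappa(A)^2\ge\Lambda^2s_\kappa(Y_h)^2\ge\Lambda^2/2$. Thus $D:=\Lambda^2S^{-2}$ satisfies $\|D\|\le2$. For admissible $A$, also $\Lambda^{-2}|y|^2\le\varepsilon^6$.

### C.2. One-Window Estimates

In the next three lemmas, $A$ is admissible, and probabilities and expectations are conditional on $A$.

**Lemma C.1 (Persistence of regularity).** *We have $\varsigma:=\max_{i<h}\|Y_iW\|\le3h\sqrt\varepsilon$. Moreover, $A^+$ is regular with probability at least $1-\varepsilon^{14}$.*

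*Proof.* Multiply the identity $W=\Lambda^{-2}A^\top AWD$ by $Y_i$ with $i<h$, and use (12). This gives

$$\varsigma\le2\bigl(\sqrt2\,h\sqrt\varepsilon+\tfrac2{99}\varsigma+\sqrt2\,\varepsilon^6\bigr),$$

which proves the first claim.

For $0\le i,j<h$, consider

$$Y_{i+1}^+(Y_{j+1}^+)^\top-Y_iY_j^\top-1_{\{i=j\}}100^{-i}I .$$

This matrix is $-Y_iW(Y_jW)^\top$ plus three random terms. The deterministic term has norm at most $9h^2\varepsilon\le\sqrt\varepsilon/2$. Up to scalar factors at most one, the random terms are

$$Y_i(I-WW^\top)Z_{j+1}^\top,\qquad Z_{i+1}(I-WW^\top)Y_j^\top,\qquad Z_{i+1}Z_{j+1}^\top-1_{\{i=j\}}I .$$

Apply (G2) to the first two, and apply (G1) in dimension at most $2\kappa$ to the third. For $t\ge1$, their norms sum to at most $c\varepsilon t$ with probability at least $1-3e^{-t}$. Take $t=1/(2c\sqrt\varepsilon)$. A union bound shows that $A^+$ fails to be regular with probability at most $3h^2e^{-t}\le\varepsilon^{14}$. ∎

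To control the spread of the weak coordinate, define

$$\mathcal C:=\sum_{i=1}^h\Bigl(1+\frac ih\Bigr)|Y_iy|,\qquad\mathcal U:=|y|-\varepsilon^2\mathcal C .$$

For regular $A$, we have $\mathcal C\le3h|y|$, and hence $|y|/2\le\mathcal U\le|y|$.

**Lemma C.2 (Loss of spread).** $\ \mathbb E\,\mathcal U^+\le(1-\varepsilon^3/4)\,\mathcal U+1$.

*Proof.* Let $\ell=|W^\top y|$ and $c_i=|Y_iy^\circ|$. Since $W^\top A^\top Ay^\circ=0$, (12) gives

$$(Y_hW)^\top Y_hy^\circ=-\sum_{j<h}\gamma_j(Y_jW)^\top Y_jy^\circ-\Lambda^{-2}|y^\circ|^2\,W^\top y .$$

Again by (12), the square matrix $Y_hW$ satisfies $s_\kappa(Y_hW)^2\ge\frac12-\varsigma^2-\varepsilon^6\ge\frac14$. Therefore

$$c_h\le2\varsigma\sum_{j<h}c_j+2\varepsilon^6\ell\le\frac1{2h}\sum_{j<h}c_j+\ell .\tag{13}$$

Jensen's inequality gives $\mathbb E|Y_{i+1}^+y^+|\ge bc_i\ge c_i$ for $1\le i<h$. Applied to $\chi$ alone, it also gives

$$\mathbb E|Y_1^+y^+|\ge\mathbb E|Z_1y^\circ|\ge\tfrac\varepsilon2|y^\circ|\ge\tfrac\varepsilon2(|y|-\ell).$$

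Using (13) and then $c_i\ge|Y_iy|-\sqrt2\,\ell$, we obtain

$$\begin{aligned}\mathbb E\,\mathcal C^+&\ge\sum_{i=1}^{h-1}\Bigl(1+\frac{i+1}h\Bigr)c_i+\frac\varepsilon2(|y|-\ell)\\&\ge\sum_{i=1}^h\Bigl(1+\frac ih\Bigr)c_i-2\ell+\frac\varepsilon2(|y|-\ell)\ \ge\ \mathcal C+\frac\varepsilon2|y|-4h\ell .\end{aligned}$$

Furthermore, $\mathbb E|y^+|\le|y^\circ|+\varepsilon^4|y|+1$. Since $|y^\circ|^2+\ell^2=|y|^2$, Cauchy–Schwarz gives $|y^\circ|+4h\varepsilon^2\ell\le(1+8h^2\varepsilon^4)|y|$. Combining these estimates,

$$\mathbb E\,\mathcal U^+\le\mathcal U-\bigl(\tfrac12\varepsilon^3-(8h^2+1)\varepsilon^4\bigr)|y|+1\le(1-\varepsilon^3/4)\,\mathcal U+1 .\qquad∎$$

Write a state vector $x$ as $x_0=f_0$ and $x_i=10^{i-1}f_i$. Let $\mathcal K$ be the cone in which $|f_i|\le i\varepsilon^{12}|f_0|$ for $1\le i\le h$.

**Lemma C.3 (Growth of the error).** *If $x\in\mathcal K$, then $Tx\in\mathcal K$ and $|(Tx)_0|\ge\sqrt b\,|x_0|$.*

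*Proof.* Since $H=I$, we have $V=AWS^{-1}$. Hence $Tx=M(x-AWg)$, where

$$g=S^{-2}W^\top A^\top x=D\Bigl(\sum_{j=1}^h\gamma_j(Y_jW)^\top f_j+\Lambda^{-2}f_0W^\top y\Bigr).$$

As $\Lambda^{-2}|y|\le\varepsilon^{12}$, it follows that $|g|\le5h\varepsilon^{12}|f_0|$. The coordinates $f^+$ of $Tx$ satisfy $f_1^+=0$ and

$$|f_0^+|=b\,|f_0-y^\top Wg|\ge b(1-5h\varepsilon^6)|f_0|\ge\sqrt b\,|f_0| .$$

For $1\le i<h$, Lemma C.1 gives

$$|f_{i+1}^+|=|f_i-Y_iWg|\le(i+15h^2\sqrt\varepsilon)\,\varepsilon^{12}|f_0|\le(i+1)\varepsilon^{12}|f_0^+| .\qquad∎$$

### C.3. Mean-Square Divergence

*Proof of Theorem 5.2.* Define $\psi(A)=(1-2\varepsilon^6\mathcal U)_+$ for regular $A$, and $\psi(A)=0$ otherwise. Then $0\le\psi\le1$. If $\psi(A)>0$, then $|y|\le2\,\mathcal U<\varepsilon^{-6}$, so $A$ is admissible.

Condition on an $A$ with $\psi(A)>0$. The $Y_i^+$ are independent of $y^+$, and $\mathbb E\|Y_i^+\|^2\le c$ by (G2). Hence $\mathbb E(\mathcal C^+)^2\le ch^2\varepsilon^{-12}$. Lemma C.1 and Cauchy–Schwarz give

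$$\mathbb E[\mathcal U^+;A^+\text{ regular}]\le\mathbb E\,\mathcal U^++\varepsilon^2\,\mathbb E[\mathcal C^+;A^+\text{ not regular}]\le\mathbb E\,\mathcal U^++1 .$$

By Lemmas C.1 and C.2,

$$\begin{aligned}\mathbb E\psi(A^+)&\ge1-\varepsilon^{14}-2\varepsilon^6\bigl((1-\varepsilon^3/4)\,\mathcal U+2\bigr)\\&=\psi(A)+\tfrac14\varepsilon^3(1-\psi(A))-4\varepsilon^6-\varepsilon^{14}\ \ge\ (1-\varepsilon^5)\psi(A).\end{aligned}$$

The set $\{\psi>0\}$ has nonempty interior. Indeed, since $m\ge h\kappa$, we may take $y=0$ and mutually orthogonal blocks with $Y_iY_i^\top=\delta_iI$. The matrix $A_1$ has a positive density, so $\mathbb E\psi(A_1)>0$. By the Markov property,

$$\mathbb P\bigl(\psi(A_1)>0,\dots,\psi(A_w)>0\bigr)\ge(1-\varepsilon^5)^{w-1}\,\mathbb E\psi(A_1).$$

Let $\zeta_1$ be the unit vector along $x_0$, which lies in $\mathcal K$. On the event above, Lemma C.3 gives $|\Phi_{w,1}\zeta_1|^2\ge b^w$. The $\bar\xi_k$ in (3) are centered and independent of the anomalies. Consequently,

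$$\mathrm{Bias}_w^2+\mathrm{Var}_w\ge\mathbb E|\Phi_{w,1}\zeta_1|^2\ge\bigl((1+\varepsilon^4)(1-\varepsilon^5)\bigr)^w\,\mathbb E\psi(A_1),$$

and the right side grows exponentially in $w$. ∎

## References

[1] R. Spence, T. Butler, C. Dawson, A data-consistent approach to ensemble filtering, arXiv:2605.11282 (2026).

[2] L. Hucker, M. Wahl, A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959 (2022).

[3] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440 (2026).

[4] V. Koltchinskii, K. Lounici, Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance, Ann. Inst. Henri Poincaré Probab. Stat. 52 (2016) 1976–2013.

[5] O. Al-Ghattas, D. Sanz-Alonso, Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization, arXiv:2208.03246 (2022).

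[6] A. J. Majda, X. T. Tong, Performance of ensemble Kalman filters in large dimensions, Comm. Pure Appl. Math. 71 (2018) 892–937.

[7] P. Del Moral, B. Nasri, B. Rémillard, Fluctuations and long-time stability of multivariate ensemble Kalman filters, arXiv:2601.17392 (2026).

[8] X. Cheng, D. Sanz-Alonso, N. Waniorek, Time-uniform accuracy of ensemble Kalman filters with localization, arXiv:2609.23927 (2026).

[9] K. J. H. Law, D. Sanz-Alonso, A. Shukla, A. M. Stuart, Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators, Physica D 325 (2016) 1–13.

[10] S. T. Jawaid, S. L. Smith, A complete algorithm for the infinite horizon sensor scheduling problem, in: Proc. American Control Conference, 2014.

[11] M. A. Bender, M. Farach-Colton, W. Kuszmaul, Achieving optimal backlog in multi-processor cup games, arXiv:1904.02861 (2019).

[12] P. L. Houtekamer, H. L. Mitchell, Data assimilation using an ensemble Kalman filter technique, Mon. Weather Rev. 126 (1998) 796–811.

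[13] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[14] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

[15] V. Koltchinskii, K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, Bernoulli 23 (2017) 110–133.

[16] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.
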